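\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}[defi]{Remark}
\theoremstyle{plain}
\newtheorem{teo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ceq}{\coloneqq}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Osc}{\mathcal{O}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{The diameter of small sub-Finsler balls: arbitrary norms and sharp regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that small balls of a $C^{1,1}$ sub-Finsler manifold have diameter exactly twice the radius, locally uniformly in the centre. The norms need be neither smooth nor strictly convex, and no bracket-generating condition is used. For structures with H\"older regularity of order $s<2$, the diameter is at least $2r-Cr^{(2+s)/(2-s)}$, and this exponent is optimal. For Riemannian metrics in dimension $n$, the exact identity persists in $W^{2,p}$ for $p>n$.
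\end{abstract}

\maketitle

\section{Introduction}
In this paper we prove the following identity, and we measure what is left of it at lower regularity.

\begin{teo}\label{t:main}
Consider a $C^{1,1}$ sub-Finsler structure on a smooth manifold $M$. Each $q_0\in M$ admits a neighbourhood $V$ and a radius $\bar r>0$ such that
\[
\diam B(q,r)=2r\qquad\text{whenever $q\in V$ and $0<r<\bar r$.}
\]
\end{teo}

The regularity assumption concerns the dependence on the base point (Definition~\ref{d:structure}); the shape of the norms is unrestricted. For instance, the theorem applies to any linearly independent $C^{1,1}$ vector fields with any norm on their coefficients. Neighbourhoods refer to the manifold topology, since the distribution is never required to be bracket-generating.

For norms induced by scalar products, Theorem~\ref{t:main} is the main result of M.~Di Marco, G.~Somma and D.~Vittone \cite[Theorem~1.1]{DSV}. They also obtained $\diam B(q,r)=2r-o(r)$ for continuous vector fields \cite[Theorem~1.3]{DSV}, extending a result of S.~Don and V.~Magnani \cite[Theorem~1.3]{DM}. More recently, Di Marco and Somma \cite{DS} proved the identity for \emph{radial conformal} Riemannian metrics of class $C^{1,\alpha}$. They also gave two counterexamples on $\R^2$: a radial one of class $C^1$, and a non-radial one with log-Lipschitz first derivatives.

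The proof in \cite{DSV} builds a calibration from the Hamiltonian flow. For a general norm the Hamiltonian is not differentiable, geodesics may chatter \cite{LZ}, and even smooth extremals may fail to be locally minimizing \cite{FPR}. We therefore \emph{select} one good extremal through each point. After smoothing, a covering argument on the initial covectors gives an extremal along which the action grows quadratically in the $L^1$ norm of the control. The constant does not depend on the smoothing, and this growth forces minimality. Growth conditions in $L^1$ are familiar in bang-bang control, see e.g.~\cite{OV}, and the covering argument is modelled on the proof of the weak-type maximal inequality. The details are in Section~\ref{s:main}, where we obtain at the same time the following statement.

\begin{cor}\label{c:geod}
In Theorem~\ref{t:main}, one can choose $V$ and $\bar r$ so that every $q\in V$ is the midpoint of a length-minimizing curve of length $2\bar r$.
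\end{cor}

Our next two results, proved in Sections~\ref{s:holder} and~\ref{s:sharp}, determine the size of the defect below $C^{1,1}$. We write $C^{(s)}$ for $C^{0,s}$ if $0<s\le1$, and for $C^{1,s-1}$ if $1<s\le2$.

\begin{teo}\label{t:holder}
Consider a sub-Finsler structure of class $C^{(s)}$ on $M$, with $0<s<2$. Each $q_0\in M$ admits a neighbourhood $V$ and constants $C,\bar r>0$ such that
\[
2r-Cr^{\frac{2+s}{2-s}}\le\diam B(q,r)\le2r\qquad\text{whenever $q\in V$ and $0<r<\bar r$.}
\]
\end{teo}

\begin{teo}\label{t:sharp}
Let $n\ge2$.
\begin{enumerate}[(i)]
\item For each $0<s<2$ there are a Riemannian metric of class $C^{(s)}$ on $\R^n$ and $c>0$ such that $\diam B(0,r)\le2r-cr^{\frac{2+s}{2-s}}$ for $0<r\le1$.
\item Let $\omega$ be a nondecreasing modulus of continuity with $\omega(t)/t\to\infty$ as $t\searrow0$. There is a $C^1$ Riemannian metric on $\R^n$, whose first derivatives have modulus of continuity $C\omega$, such that $\diam B(0,r)<2r$ for all $r>0$.
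\end{enumerate}
\end{teo}

For example, the optimal bound on the defect of Lipschitz structures is of order $r^3$. Part (ii) extends \cite[Theorem~1.3]{DS} to every modulus weaker than the Lipschitz one. Although no such modulus suffices, an integral condition does when the distribution is the whole tangent bundle. We prove this in Section~\ref{s:sobolev}.

\begin{teo}\label{t:sobolev}
The conclusions of Theorem~\ref{t:main} and Corollary~\ref{c:geod} hold for every Riemannian metric of class $W^{2,p}_{\rm loc}$ on an $n$-dimensional manifold, provided that $p>n$.
\end{teo}

The statement is false for $p=n\ge2$, and also for distributions of rank $2\le m<n$ with any finite $p$; see Remark~\ref{r:sobolev}.

\section{Proof of Theorem~\ref{t:main}}\label{s:main}

\begin{defi}\label{d:structure}
A \emph{sub-Finsler structure} on an $n$-dimensional manifold $M$ consists of a distribution $\Delta$ of constant rank $m\ge1$ and a norm $|\cdot|_x$ on each $\Delta_x$. It is \emph{of class $C^{(s)}$} if near each point there are a chart and a $C^{(s)}$ frame $X_1,\dots,X_m$ of $\Delta$ in which $F(x,u)\ceq|\sum_iu_iX_i(x)|_x$ satisfies, for some constant $C$,
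\begin{equation}\label{e:reg}
\|F(\cdot,u)\|_{C^{(s)}}\le C|u|,\qquad|F(x,u)-F(y,u)-F(x,v)+F(y,v)|\le C|x-y|^{s/2}|u-v|.
\end{equation}
\end{defi}

For $s=2$, condition \eqref{e:reg} says that $D_xF$ exists and is locally Lipschitz in $(x,u)$. This holds, in particular, when $F$ is $C^{1,1}$ on $\{u\neq0\}$. For every $s$, \eqref{e:reg} holds when $F$ is an arbitrary norm independent of $x$. Taking an orthonormal frame, we see that sub-Riemannian structures of class $C^{(s)}$ are included.

An absolutely continuous curve $\gamma$ is \emph{admissible} if $\dot\gamma\in\Delta_\gamma$ a.e., and its \emph{length} is $\int|\dot\gamma|_\gamma\,dt$. The distance $d(x,y)\in[0,\infty]$ is the infimum of the lengths of admissible curves from $x$ to $y$, and $B(q,r)$ denotes the open ball. Clearly $\diam B(q,r)\le2r$.

We first move the problem to $\R^n$. Take a chart centred at $q_0$ and let $X$ be the matrix with columns $X_i$. Replace $X$ and $F$ by $\zeta X+(1-\zeta)X(0)$ and $\zeta F+(1-\zeta)F(0,\cdot)$, where $\zeta$ is a cutoff function with small support, equal to $1$ near $0$. The new structure is defined on $\R^n$, it satisfies \eqref{e:reg} globally, $\|X\|_{C^{(s)}(\R^n)}$ is finite, and for some $\Lambda\ge1$
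\begin{equation}\label{e:Lambda}
\Lambda^{-1}|u|\le F(x,u)\le\Lambda|u|,\qquad\Lambda^{-1}|u|\le|X(x)u|\le\Lambda|u|.
\end{equation}
If $q$ is close to $0$ and $r$ is small, curves of length at most $3r$ issuing from $q$ stay where the two structures agree. Hence $B(q,r)$ and the distances between its points are unchanged, and it suffices to treat the new structure. We shall also use the rescaled structures
\[
X^r(x)\ceq X(rx),\qquad F^r(x,u)\ceq F(rx,u).
\]
They satisfy \eqref{e:Lambda} with the same $\Lambda$, and their distance is $r^{-1}d(rx,ry)$.

\begin{defi}
An \emph{$(\ve,\eta)$-model} of a continuous pair $(X,F)$ satisfying \eqref{e:Lambda} is a pair of smooth maps $Y:\R^n\to\R^{n\times m}$ and $L:\R^n\times\R^m\to\R$ such that $L_{uu}$ is positive definite and
\begin{align}
|Y-X|&\le\eta,&|L-\tfrac12F^2|&\le\eta(1+|u|^2),\label{e:m0}\\
|DY|&\le\ve,&|L_x|+|L_{ux}|&\le\ve(1+|u|^2).\label{e:m1}
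\end{align}
The model is \emph{of second order} if, in addition, $|D^2Y|\le\ve$ and $|L_{xx}|\le\ve(1+|u|^2)$.
\end{defi}

No quantitative bound on $L_{uu}$ is assumed. Models come from mollification, as we check in Appendix~\ref{app}.

\begin{lem}\label{l:model}
Let $(X,F)$ be as above, of class $C^{(s)}$. There is $C_*$ such that, if $r,\delta\in(0,1]$ and $r\delta^{s/2-1}\le1$, then $(X^r,F^r)$ has a second-order $(C_*r\delta^{s/2-1},C_*\delta^s)$-model.
\end{lem}

We now fix an $(\ve,\eta)$-model with $\eta\le1/(4\Lambda^2)$, and a point $q\in\R^n$. In the rest of this section, constants depend only on $n,m,\Lambda$. We write $I\ceq[-1,1]$, and $\|\cdot\|_1,\|\cdot\|_\infty$ for norms on $I$.

By \eqref{e:m0} we have $|u|/(2\Lambda)\le|Y(x)u|\le2\Lambda|u|$ and $|u|^2/(4\Lambda^2)-1\le L\le\Lambda^2|u|^2+1$. By convexity, $L_u(x,\cdot)$ is therefore a diffeomorphism of $\R^m$, and its inverse $U(x,\cdot)$ satisfies
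\begin{equation}\label{e:growth}
|U(x,h)|\le C_1(1+|h|),\qquad|h|\le C_1(1+|U(x,h)|).
\end{equation}
The map $U(x,\cdot)$ is the gradient of the Legendre transform of $L(x,\cdot)$, which is convex. Differentiating the identity $L_u(x,U(x,h))=h$ gives
\begin{equation}\label{e:DU}
U_h=L_{uu}^{-1}>0,\qquad U_x=-U_hL_{ux}.
\end{equation}

Let $\A\subset\R^m$ be the closed unit ball centred at a point $a_0$ with $|a_0|=C_1(1+\Lambda)+2$. Let $P$ be a right inverse of $Y(q)^T$ with $|P|\le2\Lambda$, and set $H(x,\lambda,u)\ceq\langle\lambda,Y(x)u\rangle-L(x,u)$. For $a\in\A$, the \emph{extremal} $(x_a,\lambda_a,h_a,u_a)$ is the solution of
\begin{equation}\label{e:ham}
\dot x=Y(x)u,\quad\dot\lambda=-H_x(x,\lambda,u),\quad h=Y(x)^T\lambda,\quad u=U(x,h),\qquad x(0)=q,\quad\lambda(0)=Pa.
\end{equation}
As long as $|\lambda-Pa|\le1$, we have $|u|+|\dot x|\le C$ and $|\dot\lambda|+|\dot h|\le C\ve$. We always take $\ve\le1$ small enough that, as a consequence, all extremals exist on $I$ and satisfy
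\begin{equation}\label{e:apriori}
|\lambda_a|\le C,\qquad|Y(x_a)-Y(q)|\le C\ve,\qquad|h_a-a|\le1,\qquad\Lambda\le|u_a|\le R/\Lambda^2,
\end{equation}
for a constant $R$ that we now fix. The lower bound on $|u_a|$ follows from \eqref{e:growth} and the choice of $a_0$.

\begin{defi}
An extremal $(x,\lambda,h,u)$ is \emph{optimal} if, for every measurable $v:I\to\R^m$ with $|v|\le R$, the solution of $\dot y=Y(y)v$, $y(-1)=x(-1)$ satisfies
\begin{equation}\label{e:opt}
\int_IL(y,v)\,dt-\int_IL(x,u)\,dt\ge\langle\lambda(1),y(1)-x(1)\rangle.
\end{equation}
\end{defi}

Since \eqref{e:opt} allows the endpoint to move, it can be transferred from the model to the original structure.

\begin{lem}\label{l:transfer}
If an $(\ve,\eta)$-model of $(X,F)$ has an optimal extremal through $q$, then $\diam B(q,1)\ge2-C\eta$. If such models exist for arbitrarily small $\eta$, then $q$ is the midpoint of a length-minimizing curve of length $2$.
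\end{lem}

\begin{proof}
Let $(x,\lambda,h,u)$ be optimal. By Peano's theorem there is $\gamma:I\to\R^n$ with $\dot\gamma=X(\gamma)u$ and $\gamma(0)=q$. Gronwall's lemma, applied with the Lipschitz map $Y$, gives $\|\gamma-x\|_\infty\le C\eta$. Let $\ell^-,\ell^+$ be the lengths of $\gamma$ on $[-1,0]$ and $[0,1]$, and put $\ell\ceq\ell^-+\ell^+$. By \eqref{e:apriori}, $1\le\ell^\pm\le R/\Lambda$.

Let $\kappa$ be an admissible curve of length $\ell'$ whose initial and final points lie within Euclidean distance $\tau\ge0$ of $\gamma(-1)$ and $\gamma(1)$, respectively. We claim that
\begin{equation}\label{e:almost}
\ell'\ge\ell-C(\eta+\tau).
\end{equation}
We may assume $\ell'\le\ell$. Parametrize $\kappa$ on $I$ with constant speed, so that $\dot\kappa=X(\kappa)v$ with $F(\kappa,v)=\ell'/2$ and $|v|\le R$. The curve $y$ in \eqref{e:opt} satisfies $\|y-\kappa\|_\infty\le C(\eta+\tau)$, again by Gronwall's lemma. In particular $|y(1)-x(1)|\le C(\eta+\tau)$. From \eqref{e:m0}, \eqref{e:m1}, \eqref{e:opt} and the Cauchy--Schwarz inequality we get
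\[
\frac{(\ell')^2}{4}\ge\int_IL(y,v)\,dt-C(\eta+\tau)\ge\frac12\int_IF(\gamma,u)^2\,dt-C(\eta+\tau)\ge\frac{\ell^2}4-C(\eta+\tau).
\]
As $\ell\ge2$, this proves \eqref{e:almost}.

Given $0<r<1$, choose $t_-<0<t_+$ so that $\gamma$ has length $r$ on both $[t_-,0]$ and $[0,t_+]$. Then $\gamma(t_\pm)\in B(q,1)$, and \eqref{e:almost} with $\tau=0$ yields
\[
d(\gamma(t_-),\gamma(t_+))\ge d(\gamma(-1),\gamma(1))-(\ell-2r)\ge2r-C\eta.
\]
The first assertion follows as $r\nearrow1$.

For the second, take $\eta_j\to0$. Along a subsequence, the curves $\gamma_j$ converge uniformly to some $\gamma$, their controls converge weakly$^*$, and $\ell_j^\pm\to\ell^\pm\ge1$. The limit $\gamma$ is admissible and, by convexity of $F(x,\cdot)$, its two halves have lengths at most $\ell^\pm$. On the other hand, \eqref{e:almost} with $\tau=\|\gamma_j-\gamma\|_\infty$ gives $d(\gamma(-1),\gamma(1))\ge\ell^-+\ell^+$. Thus $\gamma$ is minimizing and its halves have lengths exactly $\ell^\pm$. A suitable subarc is the required curve.
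\end{proof}

We shall detect optimal extremals by means of the quantity
\[
\Osc_a(\rho)\ceq\int_I\max_{|k|\le\rho}\big|U(x_a(t),h_a(t)+k)-u_a(t)\big|\,dt,\qquad\rho>0.
\]

\begin{lem}\label{l:criterion}
There is $c_0>0$ with the following property. Let $a\in\A$ and $K\ge1$ satisfy $\Osc_a(\rho)\le K\rho$ for all $\rho>0$. Let $G\in L^1(I)$ be such that
\[
|DY(x_a(t)+z)-DY(x_a(t))|+|L_x(x_a(t)+z,v)-L_x(x_a(t),v)|\le G(t)|z|
\]
for all $t\in I$, $z\in\R^n$ and $|v|\le R$. If $K(\ve+\|G\|_1)\le c_0$, then the extremal with parameter $a$ is optimal.
\end{lem}

\begin{proof}
We drop the index $a$, take $v,y$ as in \eqref{e:opt}, and set
\[
E\ceq H(x,\lambda,u)-H(x,\lambda,v)=L(x,v)-L(x,u)-\langle h,v-u\rangle.
\]
For $k\in\R^m$ and $w\ceq U(x,h+k)$, convexity gives
\[
L(x,v)\ge L(x,w)+\langle h+k,v-w\rangle,\qquad L(x,w)\ge L(x,u)+\langle h,w-u\rangle.
\]
Adding these, $E\ge\langle k,v-u\rangle-\langle k,w-u\rangle$. At each time we choose $k$ of norm $\rho$ in the direction of $v-u$. Integration gives $\int_IE\ge\rho\|v-u\|_1-K\rho^2$, and optimizing in $\rho$ we find
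\begin{equation}\label{e:quadratic}
\int_IE\,dt\ge\frac1{4K}\|v-u\|_1^2.
\end{equation}
By Gronwall's lemma, $z\ceq y-x$ satisfies $\|z\|_\infty\le C\|v-u\|_1$. Moreover, by \eqref{e:ham},
\begin{align*}
L(y,v)-L(x,u)-\frac{d}{dt}\langle\lambda,z\rangle&=H(x,\lambda,u)-H(y,\lambda,v)+H_x(x,\lambda,u)z\\
&=E-\big[H(y,\lambda,v)-H(x,\lambda,v)-H_x(x,\lambda,v)z\big]\\
&\qquad-\big[H_x(x,\lambda,v)-H_x(x,\lambda,u)\big]z\\
&\ge E-CG|z|^2-C\ve|v-u||z|.
\end{align*}
The integral of the last line is at least $\big(\frac1{4K}-C(\|G\|_1+\ve)\big)\|v-u\|_1^2$, which is nonnegative if $c_0$ is small. Since $z(-1)=0$, this is \eqref{e:opt}.
\end{proof}

The next lemma is the heart of the proof. It uses the following standard fact, whose proof is recalled in Appendix~\ref{app}: if $f\in C^2(\R^m)$ is convex, then
\begin{equation}\label{e:convex}
\rho^{m-1}\max_{|k|\le\rho}|\nabla f(h+k)-\nabla f(h)|\le C\int_{\{|h'-h|<2\rho\}}\dv\nabla f\,dh'.
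\end{equation}

\begin{lem}\label{l:selection}
There are constants $K\ge1$ and $\ve_1>0$ such that, for every second-order model with $\ve\le\ve_1$ and every $q$, some $a\in\A$ satisfies $\Osc_a(\rho)\le K\rho$ for all $\rho>0$.
\end{lem}

\begin{proof}
The constant $K$ will be chosen large, and then $\ve_1$ small in terms of $K$. All other constants are independent of $K$. By \eqref{e:growth}, we may assume that $\Osc_a(\rho)<K\rho$ for all $a\in\A$ and $\rho\ge1$. Suppose that the conclusion fails. Since $\Osc_a$ is continuous, for each $a\in\A$ there is then $\rho_a\in(0,1)$ with
\begin{equation}\label{e:stop}
\Osc_a(\rho_a)=K\rho_a,\qquad\Osc_a(\rho)\le K\rho\quad\text{for }\rho\ge\rho_a.
\end{equation}

\emph{Step 1: if $a,b\in\A$ and $|a-b|\ge\rho_a$, then on $I$}
\begin{equation}\label{e:separation}
|x_a-x_b|\le CK|a-b|,\qquad|h_a-h_b|\ge\tfrac12|a-b|.
\end{equation}
Put $N\ceq\|u_a-u_b\|_1$. The first equation in \eqref{e:ham} gives $\|x_a-x_b\|_\infty\le CN$. For bounded $\lambda$ and $u$, the map $H_x$ is $C\ve$-Lipschitz in $(x,\lambda,u)$. Hence the second equation gives
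\[
\|\lambda_a-\lambda_b-P(a-b)\|_\infty\le C\ve(|a-b|+N).
\]
Let $\tilde h\ceq L_u(x_a,u_b)$, so that $u_b=U(x_a,\tilde h)$ and $|\tilde h-h_b|\le C\ve|x_a-x_b|$. Using $h=Y(x)^T\lambda$ and \eqref{e:apriori}, we obtain
\[
|h_a-h_b-(a-b)|+|\tilde h-h_b|\le C_2\ve(|a-b|+N).
\]
Therefore $|\tilde h-h_a|\le\rho\ceq|a-b|+C_2\ve(|a-b|+N)$. Since $\rho\ge\rho_a$, \eqref{e:stop} implies $N\le\Osc_a(\rho)\le K\rho$. If $C_2K\ve\le1/8$, we can absorb $N$ and get $N\le2K|a-b|$. Then $C_2\ve(|a-b|+N)\le\frac38|a-b|$, and \eqref{e:separation} follows.

\emph{Step 2: covering.} The open balls with centres $a\in\A$ and radii $8\rho_a$ cover $\A$. By compactness and Vitali's lemma, finitely many of them are pairwise disjoint and cover $\A$ when their radii are tripled. Denoting their centres by $a_j$ and writing $\rho_j\ceq\rho_{a_j}$, we have
\begin{equation}\label{e:vitali}
|a_i-a_j|\ge8(\rho_i+\rho_j)\quad(i\ne j),\qquad\sum_j\rho_j^m\ge24^{-m}.
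\end{equation}

\emph{Step 3: packing at a fixed time.} Fix $t\in I$ and write $x_j,h_j,u_j$ for $x_{a_j}(t),h_{a_j}(t),u_{a_j}(t)$. Let $D_j\subset\R^m$ be the open ball with centre $h_j$ and radius $2\rho_j$. These balls lie in $D\ceq\{|h-a_0|<4\}$. By \eqref{e:separation} and \eqref{e:vitali}, the distance between $D_i$ and $D_j$ is at least $|a_i-a_j|/4$. Consequently the map equal to $x_j$ on $D_j$ is $CK$-Lipschitz, and it extends to a $CK$-Lipschitz map $\xi:\R^m\to\R^n$.

The vector field $W(h)\ceq U(\xi(h),h)$ is locally Lipschitz, and $|W|\le C$ on $\overline D$ by \eqref{e:growth}. By \eqref{e:DU},
\[
\dv W=\tr\big(U_h(\mathrm{Id}-L_{ux}D\xi)\big)\qquad\text{a.e.\ in }D.
\]
Here the operator norm of $L_{ux}D\xi$ is at most $CK\ve$, which we may assume to be at most $1$. Since $U_h$ is symmetric and positive definite, it follows that $\dv W\ge0$ a.e.\ in $D$. On $D_j$ the field $W$ equals $U(x_j,\cdot)$, the gradient of a convex function. Thus \eqref{e:convex} and the divergence theorem give
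\[
\sum_j\rho_j^{m-1}\max_{|k|\le\rho_j}|U(x_j,h_j+k)-u_j|\le C\sum_j\int_{D_j}\dv W\le C\int_D\dv W\le C_3.
\]

We integrate this inequality over $t\in I$. By \eqref{e:stop} and \eqref{e:vitali},
\[
24^{-m}K\le K\sum_j\rho_j^m=\sum_j\rho_j^{m-1}\Osc_{a_j}(\rho_j)\le2C_3.
\]
This is a contradiction once $K>2\cdot24^mC_3$.
\end{proof}

For a second-order model we can take $G\equiv C\ve$ in Lemma~\ref{l:criterion}. Lemmas~\ref{l:criterion} and~\ref{l:selection} therefore provide $\ve_0=\ve_0(n,m,\Lambda)>0$ such that
\begin{equation}\label{e:key}
\text{every second-order model with $\ve\le\ve_0$ has an optimal extremal through every point.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main} and Corollary~\ref{c:geod}]
Apply Lemma~\ref{l:model} with $s=2$, and fix $\bar r\le1$ with $C_*\bar r\le\ve_0$. Letting $\delta\searrow0$, we see that $(X^{\bar r},F^{\bar r})$ has second-order $(\ve_0,\eta)$-models for arbitrarily small $\eta$. By \eqref{e:key}, Lemma~\ref{l:transfer} and scaling, every $q$ is the midpoint of a curve of length $2\bar r$ that is minimizing for $(X,F)$. If $r'<r<\bar r$, the two points of this curve at distance $r'$ from $q$ belong to $B(q,r)$ and are $2r'$ apart. Hence $\diam B(q,r)=2r$.
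\end{proof}

\section{Proof of Theorem~\ref{t:holder}}\label{s:holder}

\begin{proof}[Proof of Theorem~\ref{t:holder}]
We work in $\R^n$, as in Section~\ref{s:main}. Fix $T\ge1$ with $C_*/T\le\ve_0$, and for small $r$ put $\delta\ceq(Tr)^{2/(2-s)}$. Then $r\delta^{s/2-1}=1/T$, so Lemma~\ref{l:model} gives a second-order $(\ve_0,\eta)$-model of $(X^r,F^r)$ with $\eta=C_*(Tr)^{2s/(2-s)}$. By \eqref{e:key} and Lemma~\ref{l:transfer}, all unit balls of $(X^r,F^r)$ have diameter at least $2-C\eta$. Scaling back,
\[
\diam B(q,r)\ge2r-Cr\eta=2r-C'r^{\frac{2+s}{2-s}}.\qedhere
\]
\end{proof}

\begin{rem}
Theorems~\ref{t:main} and~\ref{t:holder} also hold in the rank-varying setting of \cite[Section~3]{DSV}. There the $X_i$ may be linearly dependent, they have no common zero, and $F(x,u)=|u|$; we assume them to be of class $C^{(s)}$. Take $L=\frac12|u|^2$. Then $U(x,h)=h$, so every extremal has $\Osc(\rho)=2\rho$ and Lemma~\ref{l:selection} is not needed. A single extremal suffices, with $|\lambda(0)|\le C$ and $|Y(q)^T\lambda(0)|=|a_0|$. The proofs of Lemmas~\ref{l:transfer} and~\ref{l:criterion} do not use the injectivity of $X$ and apply unchanged, with lengths read as integrals of the norm of the chosen control.
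\end{rem}

\begin{rem}
For general norms, linear independence cannot be dropped from Theorem~\ref{t:main}, even for polynomial fields. On $\R^2$ take the fields $\partial_j$ and $x_i\partial_j$, with the norm $\max\{|u'|,|u''|\}$ on their coefficients $(u',u'')\in\R^2\times\R^4$. The resulting length element is $|dx|/(1+|x|)$, and $B(0,r)$ is a Euclidean disc, of radius $\varrho$ say. We argue as in \cite[Theorem~1.2]{DS}. If the diameter were $2r$, a union of two radii would be minimizing, and they would be opposite because a corner can be cut. Now replace $[-\varrho,\varrho]\times\{0\}$ by the curve $t\mapsto(t,\tau(1-|t|/\varrho))$. The length changes by at most $C\tau^2-c\int_\tau^{\varrho/2}\tau^2t^{-1}\,dt$, which is negative for small $\tau>0$.
\end{rem}

\section{Proof of Theorem~\ref{t:sharp}}\label{s:sharp}

As in \cite[Theorem~1.3]{DS}, we perturb the Euclidean metric on shrinking annuli, in a way that treats opposite directions differently. We need a quantitative form of this idea. Our perturbation is a thin wall with many small holes, no two of which are antipodal.

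\begin{lem}\label{l:wall}
Let $n\ge2$. There are $A,\theta_0>0$ and, for $0<\theta\le\theta_0$, nonnegative functions $\phi_\theta\in C_c^\infty(\{1<|x|<2\})$ with $|D^j\phi_\theta|\le A\theta^{2-j}$ for $j=0,1,2$, which have the following property. If $\phi:\R^n\to[0,\infty)$ is continuous and $0\le\phi-\phi_\theta\le\theta^2/100$ on $\{|x|\le3\}$, then for the metric $(1+\phi)^2|dx|^2$
\[
\diam B(0,r)\le2r-\theta^2/5\qquad\text{for all }r\ge4.
\]
\end{lem}

\begin{proof}
Set $C_0\ceq1201$, $\tau\ceq1/(8C_0)$ and $\theta_0\ceq1/(2C_0)$, and write $\hat x\ceq x/|x|$. Distances on the unit sphere are chordal. Take a maximal $15\theta$-separated subset of the sphere among those symmetric about $0$; it is $15\theta$-dense. In each antipodal pair, move one of the two points along the sphere by exactly $5\theta$. The resulting set $S$ is $20\theta$-dense and $5\theta$-separated, and
\begin{equation}\label{e:holes}
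|e+e'|\ge5\theta\qquad\text{for all }e,e'\in S.
\end{equation}
Choose a smooth function $\psi$ from the sphere to $[0,1]$ that vanishes on $S$, equals $1$ at distance at least $\theta$ from $S$, and satisfies $|D^j\psi|\le C\theta^{-j}$ for $j\le2$. Fix a nonnegative $\chi\in C_c^\infty((1,2))$ equal to $1$ on $[1+\tau,1+2\tau]$, and put
\[
\phi_\theta(x)\ceq2C_0\tau^{-1}\theta^2\chi(|x|)\psi(\hat x).
\]
The derivative bounds are immediate. Since the metric is continuous and dominates the Euclidean one, any two points are joined by a minimizer.

Let $|a|=3$ and pick $e\in S$ with $|\hat a-e|\le20\theta$. The function $\phi_\theta$ vanishes on the broken line through $0$, $2e$ and $a$, and $|a-2e|^2=1+6|\hat a-e|^2$. Hence
\[
d(0,a)\le(1+\theta^2/100)(3+1200\theta^2)\le3+C_0\theta^2.
\]
A minimizer $\gamma$ from $0$ to $a$ thus has Euclidean length at most $3+C_0\theta^2$, and the integral of $\phi_\theta$ along $\gamma$ with respect to Euclidean arclength is at most $C_0\theta^2$. It follows that $\gamma$ contains a point $a'$ with $1+\tau\le|a'|\le1+2\tau$ and $\psi(\hat a')<1$. In particular, $\hat a'$ lies within $\theta$ of $S$.

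Let $a''$ be an earlier point of $\gamma$ with $|a''|=1$, and put $t\ceq|a'|-1$. The bound on the Euclidean length gives $|a'-a''|\le t+C_0\theta^2$. Since $|a'-a''|^2=t^2+|a'||\hat a'-a''|^2$, we get
\[
|\hat a'-a''|^2\le4\tau C_0\theta^2+C_0^2\theta^4\le\theta^2.
\]
So $a''$ lies within $2\theta$ of $S$.

If also $|b|=3$, we define $b''$ in the same way. By \eqref{e:holes} we have $|a''+b''|\ge\theta$, whence $|a''-b''|\le2-\theta^2/4$. Using the segment from $a''$ to $b''$, we find
\[
d(a'',b'')\le(1+\theta^2/100)(2-\theta^2/4)\le d(a'',0)+d(0,b'')-\theta^2/5.
\]
As $a''$ and $b''$ lie on minimizers from $0$, the triangle inequality gives $d(a,b)\le d(a,0)+d(0,b)-\theta^2/5$. For the same reason this inequality extends to all $a,b$ with $|a|,|b|\ge3$. Finally, if $|a|\le3$ and $b\in B(0,r)$ with $r\ge4$, then $d(a,b)\le7/2+r\le2r-1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
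Consider sequences with $r_k\le1$, $r_{k+1}\le r_k/4$, $\theta_k\le\theta_0$ and $A\theta_{k+1}^2\le\theta_k^2/100$ for $k\ge1$. Put
\[
f_k(x)\ceq\phi_{\theta_k}(x/r_k),\qquad\phi\ceq\sum_kf_k,\qquad\delta_k\ceq r_k\theta_k.
\]
The $f_k$ have disjoint supports and $|D^jf_k|\le A\theta_k^2\delta_k^{-j}$ for $j\le2$. On $\{|x|\le3r_k\}$ we have $0\le\phi-f_k\le\theta_k^2/100$. By Lemma~\ref{l:wall} and scaling, the metric $(1+\phi)^2|dx|^2$ satisfies
\begin{equation}\label{e:defect}
\diam B(0,r)\le2r-r_k\theta_k^2/5\qquad\text{whenever }r\ge4r_k.
\end{equation}

For (i), take $r_k=\mu^k$ and $\theta_k=r_k^{s/(2-s)}$, with $\mu>0$ small enough. Then $\theta_k^2=\delta_k^s$, so $|D^jf_k|\le A\delta_k^{s-j}$ and the $f_k$ are uniformly bounded in $C^{(s)}$. The series converges uniformly, and in $C^1$ if $s>1$. At any two given points at most two of its terms contribute, so $\phi\in C^{(s)}$. For $0<r\le1$, apply \eqref{e:defect} with the least $k$ such that $4r_k\le r$. Since $r_k\ge\mu r/4$ and $r_k\theta_k^2=r_k^{(2+s)/(2-s)}$, assertion (i) follows.

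For (ii), take $r_k=4^{-k}$ and choose $\theta_k$ so small that, in addition, $r_k^{-2}t\le\omega(t)$ for $0<t\le\delta_k$. Then $|Df_k|\le A\omega(\delta_k)\to0$ and
\[
|Df_k(x)-Df_k(y)|\le Cr_k^{-2}\min\{|x-y|,\delta_k\}\le C\omega(|x-y|).
\]
As before, $\phi$ is $C^1$ and $D\phi$ has modulus $C\omega$; the same then holds for $(1+\phi)^2$. The strict inequality follows from \eqref{e:defect}.
\end{proof}

\section{Proof of Theorem~\ref{t:sobolev}}\label{s:sobolev}

Now every extremal satisfies the oscillation bound in Lemma~\ref{l:criterion}, and the issue is to find one with $\|G\|_1$ small. We integrate a maximal function along trajectories, an idea borrowed from G.~Crippa and C.~De Lellis \cite{CDL}. In this section constants may also depend on $p$, which we may assume to be finite.

\begin{proof}[Proof of Theorem~\ref{t:sobolev}]
Let $g$ be the matrix of the metric in a chart, and take $X=g^{-1/2}$ and $F=|u|$. After localizing as in Section~\ref{s:main}, we have $DX\in L^\infty(\R^n)$ and $D^2X\in L^p(\R^n)$. The corresponding norms for $X^r$ are $O(r)$ and $O(r^{2-n/p})$. So, given $\ve>0$, there is $\bar r>0$ such that mollifying $X^{\bar r}$ yields $(\ve,\eta)$-models with
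\[
L=\tfrac12|u|^2,\qquad\|D^2Y\|_{L^p}\le\ve,
\]
and with $\eta$ arbitrarily small. By Lemma~\ref{l:transfer}, it suffices to show that such a model has an optimal extremal through any given $q$, provided $\ve$ is small.

Fix $\nu\in(n,p)$ and put $\Gamma\ceq(\mathcal M|D^2Y|^\nu)^{1/\nu}$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. The function $\Gamma$ is continuous, because $D^2Y$ is bounded and uniformly continuous. The maximal theorem in $L^{p/\nu}$ and Morrey's inequality give
\begin{equation}\label{e:morrey}
\|\Gamma\|_{L^p}\le C\ve,\qquad|DY(x+z)-DY(x)|\le C\Gamma(x)|z|\quad\text{for all }x,z\in\R^n.
\end{equation}
For a small constant $\beta>0$ and $0<t\le1$, define
\[
J_a(t)\ceq\int_{-t}^t\Gamma(x_a(\tau))\,d\tau,\qquad\A_t\ceq\{a\in\A:J_a(t)<\beta\}.
\]
Let $a,b\in\A_t$, and write $z\ceq x_a-x_b$ and $w\ceq\lambda_a-\lambda_b$. Since $u=Y(x)^T\lambda$, we deduce from \eqref{e:ham}, \eqref{e:apriori} and \eqref{e:morrey} that
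\[
|\dot z-Y(q)Y(q)^Tw|\le C\ve(|z|+|w|),\qquad|\dot w|\le C(\ve+\Gamma(x_a))(|z|+|w|).
\]
On $[-t,t]$, Gronwall's lemma gives $|z|+|w|\le C|a-b|$. Inserting this above, we obtain first $|w-P(a-b)|\le C(\ve+\beta)|a-b|$ and then $|\dot z-Y(q)(a-b)|\le C(\ve+\beta)|a-b|$. For small $\ve$ and $\beta$, it follows that
\[
|x_a(\pm t)-x_b(\pm t)|\ge\frac{t}{4\Lambda}|a-b|\qquad\text{for }a,b\in\A_t.
\]
Hence $\int_{\A_t}\Gamma(x_a(\pm t))^p\,da\le Ct^{-n}\|\Gamma\|_{L^p}^p$. By Fubini's theorem and H\"older's inequality,
\[
\int_\A\min\{J_a(1),\beta\}\,da=\int_0^1\int_{\A_t}\big(\Gamma(x_a(t))+\Gamma(x_a(-t))\big)\,da\,dt\le C\ve\int_0^1t^{-n/p}\,dt.
\]
The last integral is finite because $p>n$. Thus, if $\ve$ is small compared with $\beta$, some $a\in\A$ has $J_a(1)<\beta$. Since $\Osc_a(\rho)=2\rho$, Lemma~\ref{l:criterion} applies with $K=2$ and $G=C\,\Gamma\circ x_a$, provided $\beta$ was chosen small enough.
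\end{proof}

\begin{rem}\label{r:sobolev}
In \cite[Theorem~1.2]{DS} it is shown that $\diam B(0,r)<2r$ for all small $r$ if the length element on $\R^2$ equals $\big(1-|x|/\log(e/|x|)\big)|dx|$ near $0$. The same follows in $\R^n$, since any two points lie in a plane through $0$. The second derivatives of this factor are $O\big(1/(|x|\log(e/|x|))\big)$, so it belongs to $W^{2,n}$ near $0$ when $n\ge2$. Thus the condition $p>n$ is sharp.

If $2\le m<n$, take $\Delta=\R^m\times\{0\}$ on $\R^m\times\R^{n-m}$, with length element $\big(1+\sum_kf_k(x)\zeta(x'/\delta_k)\big)|dx|$. Here $\zeta$ is a cutoff function with $\zeta(0)=1$, and the $f_k$ are those of Section~\ref{s:sharp} in dimension $m$, with $r_k=4^{-k}$ and $\delta_k\le e^{-1/r_k}$. The $k$-th term has second derivatives $O(r_k^{-2})$ and support of measure $O(\delta_k)$. The structure is therefore $W^{2,p}_{\rm loc}$ for all finite $p$. Yet the balls centred at $0$ lie in $\{x'=0\}$ and satisfy \eqref{e:defect}.
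\end{rem}

\appendix

\section{Two standard estimates}\label{app}

\begin{proof}[Proof of Lemma~\ref{l:model}]
Here constants may depend on $s$ and on the bounds for $(X,F)$. Let $\varphi_\delta$ be an even, nonnegative mollifier on $\R^n$ at scale $\delta$. For $f\in C^{(s)}(\R^n)\subset C^{0,s/2}(\R^n)$ with norm at most $1$,
\begin{equation}\label{e:moll}
|f*\varphi_\delta-f|\le C\delta^s,\qquad|D(f*\varphi_\delta)|\le C\delta^{s/2-1},\qquad|D^2(f*\varphi_\delta)|\le C\delta^{s-2}.
\end{equation}
Put $\sigma\ceq\delta^s$, and let $\Phi$ be the mollification of $\frac12F^2$ in the variable $u$ at scale $\sigma$. It is convex in $u$, and $|\Phi-\frac12F^2|\le C\sigma(1+|u|)$. By \eqref{e:reg} and the factorization of $F(x,\cdot)^2-F(y,\cdot)^2$,
\[
\|\Phi(\cdot,u)\|_{C^{(s)}}\le C(1+|u|^2),\qquad|\Phi_u(x,u)-\Phi_u(y,u)|\le C|x-y|^{s/2}(1+|u|).
\]
Define
\[
Y(x)\ceq(X*\varphi_\delta)(rx),\qquad L(x,u)\ceq(\Phi(\cdot,u)*\varphi_\delta)(rx)+\sigma|u|^2.
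\]
Then $L_{uu}$ is positive definite. By \eqref{e:moll}, the bounds \eqref{e:m0} hold for $(X^r,F^r)$ with $\eta=C\delta^s$. Up to the factor $1+|u|^2$, the derivatives $DY$ and $L_x$ are bounded by $Cr\delta^{s/2-1}$. So is $L_{ux}$, because the middle estimate in \eqref{e:moll} only uses the $C^{0,s/2}$ seminorm. In the same way, $D^2Y$ and $L_{xx}$ are bounded by $C(r\delta^{s/2-1})^2\le Cr\delta^{s/2-1}$.
\end{proof}

\begin{proof}[Proof of \eqref{e:convex}]
By translating, scaling and subtracting an affine function, we may assume that $h=0$, $\rho=1$, $f(0)=0$ and $\nabla f(0)=0$. Then $0\le f(z)\le\langle\nabla f(z),z\rangle$. Let $\mathbb B_t$ be the Euclidean ball of radius $t$ about $0$, and put $Q\ceq\int_{\mathbb B_2}\dv\nabla f$. For $t\le2$, the divergence theorem gives
\[
\int_{\partial\mathbb B_t}f\le t\int_{\mathbb B_t}\dv\nabla f\le2Q.
\]
Hence $\int_{\mathbb B_2}f\le4Q$. Jensen's inequality on balls of radius $1/2$ yields $f\le CQ$ on $\overline{\mathbb B}_{3/2}$. Finally, for $|z|\le1$ and $|e|=1$, convexity gives $\frac12\langle\nabla f(z),e\rangle\le f(z+e/2)-f(z)\le CQ$.
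\end{proof}

\end{document}
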